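# Minimax Rates for Detecting Unobserved Treatment Effect Heterogeneity in Small Covariate Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Huang and Xu (2016) use a binary instrument to test whether individual treatment effects are constant given covariates. With discrete covariates, their theory needs every cell to be large. We determine how much heterogeneity can be detected from $J\to\infty$ cells of a fixed size $k$, when the average effect is unrestricted across cells. We keep their identifying assumptions and require uniform overlap and instrument strength. The $n$th absolute central moments of complier outcomes are at most $R_n^n$, where $R_n$ is nondecreasing and $R_3<\infty$. For $k\ge12$, the smallest within-cell standard deviation of complier effects that can be detected uniformly has order $(\sum_{n\le\log J}1/R_n)^{-1}$. This is $1/\log J$ for bounded outcomes and $1/\log\log J$ for sub-exponential outcomes. It tends to zero if and only if Carleman's series $\sum 1/R_n$ diverges, which fails for lognormal moments. One test, with no tuning parameter, attains all these rates. If the moment bounds admit exponential tails, twelve observations per cell cannot be replaced by eleven.

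## 1. Introduction

Whether a treatment affects observably identical individuals alike is a long-standing question in policy evaluation. See e.g. Heckman, Smith and Clements (1997). Lu and White (2014) and Su, Tu and Ullah (2015) test this hypothesis when treatment is unconfounded. Hsu, Huang and Xu (2016, HHX hereafter) allow for self-selection. They study the model
$$Y=g(D,X,\epsilon)$$
with a binary treatment $D$ and a binary instrument $Z$. Under their assumptions, the effect depends on $X$ alone if and only if the generated variable
$$W=Y+(1-D)\,\delta(X)$$
is independent of $Z$ given $X$, where $\delta(x)$ is the conditional local average treatment effect. For discrete $X$, they estimate $\delta(x)$ cell by cell and obtain a Kolmogorov–Smirnov statistic with a limit at the parametric rate. The number of cells is fixed in that theory.

This paper asks how far the result extends to many small cells, such as classrooms or matched groups. The $\delta(x)$ are then incidental parameters (Neyman and Scott, 1948), and none of them can be estimated consistently. Under the conditions in the abstract, with $J$ cells of fixed size $k\ge12$, we show that the minimax separation rate is
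$$r_J=\Big(\sum_{n=1}^{\lceil\log J\rceil}\frac1{R_n}\Big)^{-1-s/2}.$$
Here $s=0$ if no smoothness is imposed. Otherwise, the $s$th derivatives of the complier outcome densities are bounded in $L^1$ by a sufficiently large constant. Hence no test detects heterogeneity uniformly at a polynomial rate, even for bounded outcomes with smooth densities in a randomized experiment. With lognormal moment bounds, a natural choice for the earnings data studied by HHX, some fixed amount of heterogeneity escapes every test.

The reason lies in the characteristic function of the outcome. The unknown $\delta(x)$ changes its phase, and a few observations can tie the phase at one frequency only to the phases at a few others. If the characteristic function nearly vanishes on a long interval, the phases beyond that interval can be altered unnoticed. The sum in $r_J$ is, up to a constant, the lowest frequency at which the moment bounds allow such an interval.

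Other tests of constant effects include Ding, Feller and Miratrix (2016) and Beyhum, Florens, Lapenta and Van Keilegom (2024). They do not give separation rates for small cells. The closest statistical work that we know is Canonne, Diakonikolas, Kane and Stewart (2018), who test conditional independence of *observed* discrete variables with many cells and obtain polynomial rates. We borrow their ideas of estimating a squared polynomial without bias in each cell and of matching moments along a line of distributions. Vandermeulen and Scott (2019) use similar moment matching for grouped samples.

Another closely related literature recovers a function, up to translation, from its triple correlation. Yellott and Iverson (1992) and Jaming and Kolountzakis (2003) give uniqueness results and band-limited counterexamples. Our cubic restriction and the modulated densities in our lower bound come from there. Our contribution is a sharp quantitative form of this uniqueness under arbitrary moment bounds, and the resulting minimax rate. The analytic tools are adapted from the theory of quasianalytic functions (Ingham, 1934; Bang, 1953; Nazarov, Sodin and Volberg, 2004).

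Section 2 sets out the model and a testable restriction that is free of $\delta$. Section 3 constructs the test. Section 4 gives the lower bounds. Proofs are in the Appendix.

## 2. Model and Testable Restrictions

Let $X\in\{1,\dots,J\}$, $Y_d=g(d,X,\epsilon)$ and $Y=Y_D$. The null hypothesis is
$$\mathbb H_0:\quad Y_1-Y_0=\delta(X)\ \text{ for some function }\delta .$$
The first three assumptions are those of HHX, with the independence condition stated as in their revised version.

**Assumption 1 (Instrument and selection).** $D=\mathbb 1[\theta(X,Z)-\eta\ge0]$, where $\theta(x,0)<\theta(x,1)$ and $Z$ is independent of $(\epsilon,\eta)$ given $X$.

**Assumption 2 (Single index).** $g(d,X,\epsilon)=\tilde g(d,X,\nu(X,\epsilon))$, where $\nu$ is scalar and $\tilde g(d,x,\cdot)$ is strictly increasing.

The compliers in cell $x$ are those with $\theta(x,0)<\eta\le\theta(x,1)$.

**Assumption 3 (Support).** In each cell, $Y_d$ has the same support among compliers as in the whole cell.

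We work conditionally on the covariates.

**Assumption 4 (Small cells).** Each cell contributes $k$ observations of $(Y,D,Z)$. All observations are independent, and those in a cell are identically distributed.

Let $q(x)=\mathbb P(Z=1|X=x)$, and let $p_c(x)$ be the share of compliers in cell $x$. Neither is known. Let $(U_0,U_1)$ be the potential outcomes of a complier in cell $x$, each centered at its mean. We measure heterogeneity by
$$v(x)=\mathbb E(U_1-U_0)^2=\operatorname{Var}(Y_1-Y_0\mid X=x,\text{ complier}),\qquad \sigma^2=\frac1J\sum_{x=1}^Jv(x).$$
Under $\mathbb H_0$, $\sigma=0$.

Fix $\underline p\in(0,1/2)$, an integer $s\ge0$, a constant $M$, and a sequence $1=R_1\le R_2\le\cdots\le\infty$ with $R_3<\infty$. Setting $R_1=1$ is a choice of units.

**Assumption 5 (Uniform bounds).** In every cell and for $d=0,1$:

1. $\underline p\le q(x)\le1-\underline p$ and $p_c(x)\ge\underline p$.
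2. $\|U_d\|_n\equiv(\mathbb E|U_d|^n)^{1/n}\le R_n$ for all integers $n\ge1$.
3. If $s\ge1$, then $U_d$ has a density $p_d$ with $s$ integrable derivatives, and $\int|p_d^{(s)}|\le M$.

Let $\mathscr P_J$ be the set of models satisfying Assumptions 1–5. Nothing links one cell to another, and the means of $Y_0$ and $Y_1$ are unrestricted. Define
$$L(N)=\sum_{n=1}^N\frac1{R_n},\qquad r_J=L(\lceil\log J\rceil)^{-1-s/2}.$$
Because $1/R_n$ is nonincreasing,
$$1\le L(N)\le N,\qquad L(m)\ge\frac mN\,L(N)\quad\text{for }m\le N.\tag{1}$$

Let $\varphi_d$ be the characteristic function of $Y_d$ among compliers in cell $x$. Let $\mu$ be the law of two independent standard Cauchy variables, and set
$$\Gamma(t,u)=\varphi_1(t)\varphi_1(u)\varphi_0(t+u)-\varphi_0(t)\varphi_0(u)\varphi_1(t+u),\qquad\Lambda(x)=\int|\Gamma|^2\,d\mu .$$
Adding constants to $Y_0$ and $Y_1$ does not change $|\Gamma|$. Hence $\mathbb H_0$ implies $\Lambda(x)=0$, whatever the value of $\delta(x)$. The next theorem is a quantitative converse.

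**Theorem 2.1.** *Suppose Assumptions 1, 2 and 5 hold. There is a constant $C$, depending only on $(R_3,s,M)$, such that for every cell $x$ and integer $N\ge1$,*
$$\Lambda(x)\le e^{-N}\quad\Longrightarrow\quad v(x)\le C\,L(N)^{-2-s}.$$

In particular, if Carleman's series diverges, then $\Lambda(x)=0$ is equivalent to $v(x)=0$. The average of $\Lambda$ over cells can be detected at a polynomial rate in $J$, which is why the series is truncated at $\log J$.

### 2.1 Discussion: the role of the generated variable

Suppose that the complier mean effects $\delta(x)$ were known, so that $W$ is observed. One could replace $\Lambda(x)$ by
$$\Lambda'(x)=\int|\varphi_1(t)-e^{\mathrm it\delta(x)}\varphi_0(t)|^2\,\frac{dt}{1+t^2}.$$
The characteristic functions of $U_0$ and $U_1$ are Lipschitz, so they differ by at most $C(T^2\Lambda')^{1/3}$ on $[-T,T]$ for $T\ge1$. Lemma B.2, with $T$ a small negative power of $\Lambda'$, then gives $v\le C(\Lambda')^c$ for some $c\in(0,1)$. By Jensen's inequality, the construction of Section 3 would detect $\sigma$ at a polynomial rate, with four observations per cell. The slow rates below are therefore the cost of having to generate $W$.

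## 3. Consistent Test with Small Cells

Let $k\ge12$, and arrange the first twelve observations of cell $x$ in six pairs. For the $j$th pair, consisting of $(Y,D,Z)$ and $(Y',D',Z')$, let
$$
\begin{aligned}
A_{1j}(t)&=Z(1-Z')\big[De^{\mathrm itY}-D'e^{\mathrm itY'}\big],\\
A_{0j}(t)&=Z(1-Z')\big[(1-D')e^{\mathrm itY'}-(1-D)e^{\mathrm itY}\big].
\end{aligned}
$$
Always-takers and never-takers cancel in expectation, as in Imbens and Rubin (1997). Thus
$$\mathbb EA_{dj}(t)=q(x)[1-q(x)]\,p_c(x)\,\varphi_d(t).\tag{2}$$
Define
$$\hat\Gamma(t,u)=A_{11}(t)A_{12}(u)A_{03}(t+u)-A_{01}(t)A_{02}(u)A_{13}(t+u),$$
and define $\tilde\Gamma$ in the same way from pairs 4, 5 and 6. Our statistic is
$$\hat{\mathcal T}_J=\frac1{\sqrt J}\sum_{x=1}^J\xi_x,\qquad\xi_x=\operatorname{Re}\int\hat\Gamma\,\overline{\tilde\Gamma}\,d\mu .$$
It has a closed form, because $\int e^{\mathrm i(at+bu)}d\mu=e^{-|a|-|b|}$. For $\alpha\in(0,1)$, we reject when $\hat{\mathcal T}_J>c_\alpha\equiv256\sqrt{2\log(1/\alpha)}$.

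**Theorem 3.1.** *Suppose Assumptions 1–5 hold with $k\ge12$.*

*(i) Under $\mathbb H_0$, $\mathbb P(\hat{\mathcal T}_J>c_\alpha)\le\alpha$ for every $J$.*

*(ii) There is a constant $C$, depending only on $(R_3,s,M)$, such that $\mathbb P(\hat{\mathcal T}_J>c_\alpha)\to1$ as $J\to\infty$, uniformly over models in $\mathscr P_J$ with $\sigma\ge Cr_J$.*

The test does not use $(R_n)$, $s$, $M$ or $\underline p$. Its critical value is conservative, and we have not optimized constants. If Carleman's series converges, $r_J$ is bounded away from zero and part (ii) may be vacuous. The next section shows that no test has a vanishing separation rate in that case.

## 4. Lower Bounds

For a test $\phi$, let $\operatorname{size}(\phi)$ be the supremum of its rejection probability over models in $\mathscr P_J$ satisfying $\mathbb H_0$. Let $\operatorname{power}(\phi,r)$ be the infimum over models in $\mathscr P_J$ with $\sigma\ge r$.

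### 4.1 Cells of any fixed size

**Theorem 4.1.** *There are constants $c>0$ and $M_0$, depending only on $s$, with the following property. If $M\ge M_0$, $k\ge1$ and $J\ge J_0(k,s)$, then every test satisfies*
$$\operatorname{power}\big(\phi,\;c\,k^{-1-s/2}r_J\big)\le\operatorname{size}(\phi)+\frac{12(k+1)}{J^2}.$$

The proof uses only models in which $D=Z$ is a fair coin and $g$ is smooth in a scalar error. Only $\delta(x)$ varies across cells, and under the alternative every cell is heterogeneous. The bound therefore also applies to randomized experiments and to unconfounded treatments.

Theorems 3.1 and 4.1 together give our main result.

**Corollary 4.1.** *Fix $k\ge12$ and $M\ge M_0$. The minimax separation rate for $\sigma$ over $\mathscr P_J$ is $r_J$. Level-$\alpha$ tests that are uniformly consistent against $\sigma\ge\sigma_0$ for every $\sigma_0>0$ exist if and only if $\sum_n1/R_n=\infty$.*

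| Complier outcomes | Moment bounds | Order of $r_J$ |
|---|---|---|
| Bounded | $R_n\asymp1$ | $(\log J)^{-1-s/2}$ |
| Sub-Gaussian | $R_n\asymp\sqrt n$ | $(\log J)^{-1/2-s/4}$ |
| Sub-exponential | $R_n\asymp n$ | $(\log\log J)^{-1-s/2}$ |
| Lognormal moments | $R_n\asymp e^{an}$, $a>0$ | $1$ |
| Finitely many moments (at least three) | $R_n=\infty$ for large $n$ | $1$ |

Once $k\ge12$, endogenous selection and an unknown instrument propensity do not affect the rate.

### 4.2 Cells with fewer than twelve observations

**Theorem 4.2.** *Suppose $k\le11$ and $\inf_nR_n/n>0$. If $s\ge1$, suppose also that $M$ exceeds a constant depending on $s$ and this infimum. Then there is $\sigma_0>0$ such that, for every $J$ and every test,*
$$\operatorname{power}(\phi,\sigma_0)\le\operatorname{size}(\phi).$$

For sub-exponential outcomes, the rate is thus determined for every fixed cell size. It has order one for $k\le11$ and order $(\log\log J)^{-1-s/2}$ for $k\ge12$. The example behind Theorem 4.2 uses exponential tails, two-sided noncompliance and an unknown $q(x)$. We do not claim that twelve observations are necessary without these features.

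## Appendix A. Proofs of Theorems

Throughout, $c$ and $C$ are positive constants whose values may change. We write $\hat p(t)=\int e^{\mathrm ity}p(y)\,dy$.

### A.1 Proof of Theorem 2.1

Since $|\Gamma|$ is unchanged by centering, let $\varphi_d$ be the characteristic function of $U_d$. With $c_0$ from Lemma B.1, set
$$N'=\lfloor N/30\rfloor,\qquad T=c_0L(N'),\qquad\zeta=e^{-N/10}.$$
If $N$ is below a constant or $T<1$, then $L(N)$ is bounded by (1), and the claim follows from $v\le4R_2^2$. So assume that $N$ is large and $T\ge1$. Then $c_0L(N)/60\le T\le N$.

*Step 1: a uniform bound on $\Gamma$.* Because $R_1=1$, each $\varphi_d$ is 1-Lipschitz, so $\Gamma$ is 4-Lipschitz in each argument. Let $\gamma\le2$ be the maximum of $|\Gamma|$ on $[0,T]^2$. Then $|\Gamma|\ge\gamma/2$ on a square of side $\gamma/16$, on which $\mu$ has density at least $cT^{-4}$. Hence $\Lambda\ge c\gamma^4T^{-4}$, and
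$$\gamma\le CTe^{-N/4}\le e^{-N/5}.$$

*Step 2: splitting a frequency.* Call $t\in[0,T]$ *good* if $|\varphi_0(t)|>e^{-N'}$. For good $t$, let $\ell(t)=\varphi_1(t)/\varphi_0(t)$.

Fix any $t\in(0,T]$. By Lemma B.1, the points of $[0,4t/7]$ that are not good have measure less than $2t/35$. The interval $[3t/7,4t/7]$ has length $5t/35$ and is preserved by $a\mapsto t-a$. So it contains a point $a$ such that $a$ and $t-a$ are both good. Dividing $\Gamma(a,t-a)$ by $\varphi_0(a)\varphi_0(t-a)$ gives
$$|\varphi_1(t)-\ell(a)\ell(t-a)\varphi_0(t)|\le e^{-N/5+2N'}\le\zeta e^{-N'}.\tag{A.1}$$

*Step 3: induction over scales.* Let
$$\rho_j=\sup\big\{|\ell(t)-1|:\ t\text{ good},\ t\le(7/4)^j\sqrt\zeta\big\}.$$
The $U_d$ have mean zero, so $|\varphi_d(t)-1|\le R_2^2t^2/2$. Hence $\rho_0\le2R_2^2\zeta$ for large $N$. For good $t$, divide (A.1) by $\varphi_0(t)$. Since $a$ and $t-a$ are at most $4t/7$, we obtain
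$$\rho_{j+1}\le2\rho_j+\rho_j^2+\zeta .$$
Thus $\rho_{j+1}+\zeta\le3(\rho_j+\zeta)$ whenever $\rho_j\le1$.

Let $m$ be the first index with $(7/4)^m\sqrt\zeta\ge T$. Let $\beta=\log3/\log(7/4)$, and note that $\beta<2$ because $49/16>3$. Then
$$3^m(\rho_0+\zeta)\le C\,(2T/\sqrt\zeta)^\beta\,\zeta\le CN^2\zeta^{1-\beta/2}\le e^{-cN}$$
for large $N$. By induction, $\rho_j+\zeta\le3^j(\rho_0+\zeta)\le e^{-cN}$ for all $j\le m$.

*Step 4: conclusion.* For every $t\in(0,T]$, good or not, (A.1) now gives
$$|\varphi_1(t)-\varphi_0(t)|\le3\rho_m+\zeta\le3e^{-cN}.$$
The same holds for $-t$ by conjugation. By Lemma B.2 and $T\le N$,
$$v\le C\big(T^{-2-s}+T^{3s+7}e^{-cN}\big)\le CT^{-2-s}\le CL(N)^{-2-s}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

We have $|A_{dj}|\le2$, so $|\xi_x|\le256$. The six pairs are independent, so (2) gives
$$\mathbb E\xi_x=\{q(x)[1-q(x)]p_c(x)\}^6\Lambda(x)\ge\underline p^{18}\Lambda(x).$$
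Under $\mathbb H_0$, the $\xi_x$ are independent with mean zero. Part (i) follows from Hoeffding's inequality.

For part (ii), let $N=\lceil(\log J)/4\rceil$. By (1), $L(N)\ge L(\lceil\log J\rceil)/4$. By Theorem 2.1, there is $C_1$ such that $v(x)\le C_1r_J^2$ whenever $\Lambda(x)\le e^{-N}$.

Suppose $\sigma^2\ge2C_1r_J^2$. Since $v(x)\le4R_2^2$ in every cell, the share of cells with $\Lambda(x)>e^{-N}$ is at least $C_1r_J^2/(4R_2^2)\ge c(\log J)^{-2-s}$. Therefore
$$\mathbb E\hat{\mathcal T}_J\ge cJ^{1/4}(\log J)^{-2-s}\to\infty .$$
As $\operatorname{Var}(\hat{\mathcal T}_J)\le256^2$, Chebyshev's inequality completes the proof. $\blacksquare$

### A.3 Proof of Theorem 4.1

Replacing $R_n$ by $\min(R_n,2^n)$ shrinks $\mathscr P_J$ and at most doubles $L$. So assume that every $R_n$ is finite. Let $N=\lceil\log J\rceil$, and take $\psi$ from Lemma B.3 with $A=1000$. Its Fourier transform vanishes outside $[-B,B]$, where $B=4000L(N)$. Set
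$$K=(k+2)B,\qquad w=\tfrac12K^{-s},\qquad y_0=\frac1{20}\min\Big\{R_N,\ \min_{n\le N}R_nw^{-1/n}\Big\}\ge\frac1{20}.$$

Markov's inequality bounds the $\psi$-mass of $\{|y|\ge y_0/4\}$ by $3[4R_n/(1000y_0)]^n$ for each $n\le N$. If $y_0=R_nw^{-1/n}/20$, this bound is at most $0.24w$. If $y_0=R_N/20$, the bound for $n=N$ is at most $3J^{-2}$, while $w\ge c(k\log J)^{-s}$. Hence, for $J\ge J_0(k,s)$,
$$\int_{|y|\ge y_0/4}\psi\le w/4.\tag{A.2}$$

*Step 1: two indistinguishable mixtures.* Since $\hat\psi(K)=0$, the functions $\psi_\pm(y)=\psi(y)(1\pm\cos Ky)$ are densities. Fix a smooth even density $b$ that is positive exactly on $(-10^{-3},10^{-3})$. Define
$$p_\pm=(1-w)\,\psi*b+w\,\psi_\pm(\cdot-y_0).$$
Then $\hat p_\pm=F\pm G$, where $F$ vanishes outside $[-B,B]$ and $G$ vanishes at distance more than $B$ from $\{-K,K\}$.

Draw $\delta$ from $\psi$, and add it to each of $m\le k$ independent draws from $p_\pm$. The joint characteristic function is
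$$\hat\psi(t_1+\dots+t_m)\prod_{j=1}^m\big[F(t_j)\pm G(t_j)\big].$$
Expand the product. A term with an odd number of factors $G$ vanishes unless $\sum t_j$ is within $kB$ of an odd multiple of $K$. In that case $|\sum t_j|\ge2B$, so $\hat\psi(\sum t_j)=0$. The joint law is therefore the same for both signs.

*Step 2: truncation.* Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and is positive exactly on $(-1,1)$. Define the densities
$$\tilde\psi(y)\propto\psi(y)\chi(10y/R_N),\qquad\tilde\psi_\pm(y)\propto\psi_\pm(y)\chi(20y/R_N),$$
and let
$$\tilde p_\pm=(1-w)\,\tilde\psi*b+w\,\tilde\psi_\pm(\cdot-y_0).$$
By Markov's inequality, each truncation removes mass at most $6\cdot25^{-N}\le\min(1/4,\,6J^{-3})$. So each truncated density is at most $3\psi$ and is within $6J^{-3}$ of the original in total variation. The latter bound also holds for $\tilde p_\pm$ and $p_\pm$.

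The densities $\tilde p_\pm$ are smooth and have the same mean $wy_0$. Since $y_0\le R_N/20$, both are positive exactly on the same open interval. Their quantile functions $Q_\pm$ are therefore smooth and strictly increasing on $(0,1)$.

*Step 3: the models.* Let $D=Z$ be a fair coin and let $\epsilon$ be uniform on $(0,1)$. Draw the $\delta(x)$ independently from $\tilde\psi$, and set
$$Y_0=Q_+(\epsilon),\qquad Y_1=\delta(x)+Q_\pm(\epsilon).$$
The sign $+$ gives a prior on models satisfying $\mathbb H_0$. The sign $-$ gives a prior on alternatives. Assumptions 1–4 and 5(1) hold.

For Assumption 5(2), a draw from any of the three truncated densities has $\|\cdot\|_n\le R_n/10$. This follows from Lemma B.3 if $n\le N$, and from its support if $n>N$. A variable equal to $y_0$ with probability $w$, and to zero otherwise, has norm $w^{1/n}y_0\le R_n/20$. By Minkowski's inequality, a draw from $\tilde p_\pm$ has norm at most $R_n/2$. Centering at most doubles it.

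For Assumption 5(3), recall Bernstein's inequality: if $p$ is integrable and $\hat p$ vanishes outside $[-a,a]$, then $\int|p^{(j)}|\le a^j\int|p|$ (Boas, 1954, Chapter 11). Thus $\int|\psi_\pm^{(j)}|\le(2K)^j$. Since $20/R_N\le K$, Leibniz's rule gives $\int|\tilde\psi_\pm^{(s)}|\le CK^s$. Hence
$$\int|\tilde p_\pm^{(s)}|\le\int|b^{(s)}|+CwK^s\le M_0,$$
where $M_0$ depends only on $s$.

*Step 4: separation.* Let $V_\pm=Q_\pm(\epsilon)$. Under the alternative, $\sigma^2=\mathbb E(V_+-V_-)^2$, because the means agree. Consider
$$h(y)=\chi\big(2(y-y_0)/y_0\big)\cos K(y-y_0).$$
This function is $CK$-Lipschitz and vanishes for $y\le y_0/2$. Since $\hat\psi(2K)=0$, we have $\int\psi(y)\cos^2(Ky)\,dy=1/2$. With (A.2) and the truncation bound, this gives
$$\mathbb Eh(V_+)-\mathbb Eh(V_-)\ge w\Big[2\int\chi(2y/y_0)\cos^2(Ky)\psi(y)\,dy-24J^{-3}\Big]\ge w\Big[1-\frac w2-24J^{-3}\Big]\ge\frac w2 .$$
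Also, (A.2) and $10^{-3}<y_0/4$ give $\mathbb P(V_\pm\ge y_0/2)\le w+3w/4\le2w$. By the Cauchy–Schwarz inequality,
$$\frac w2\le CK\,\mathbb E\big[|V_+-V_-|\,\mathbb 1\{\max(V_+,V_-)\ge y_0/2\}\big]\le CK\sigma\sqrt{4w}.$$
Therefore $\sigma\ge c\sqrt w/K\ge c\,k^{-1-s/2}r_J$.

*Step 5: conclusion.* Given the assignments, the data are a function of $J(k+1)$ independent draws from $\tilde\psi$ and $\tilde p_\pm$. Replacing these by draws from $\psi$ and $p_\pm$ changes the law by at most $6(k+1)J^{-2}$ in total variation. After this replacement, the two priors give the same law by Step 1. So the average rejection probabilities under the two priors differ by at most $12(k+1)J^{-2}$. $\blacksquare$

### A.4 Proof of Theorem 4.2

Let $f$ be the centered logistic density with scale $\frac18\inf_nR_n/n$. For $h>0$ and real $u$, let
$$f_u(y)=\tfrac{1+u}2f(y-h)+\tfrac{1-u}2f(y+h).$$
Since $\log f$ is Lipschitz, $f_u/f\to1$ as $h\to0$, uniformly in $y$ and in bounded $u$. Only finitely many indices are used below, and they do not depend on $h$. So we can fix $h$ such that each $f_u$ used is a smooth density between $f/2$ and $2f$.

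A logistic law with scale $a$ has $n$th absolute moment at most $2a^nn!$. Hence these densities satisfy Assumption 5(2). For $|u|\le2$, they satisfy Assumption 5(3) if $M\ge2\int|f^{(s)}|$.

The densities $f_u$ and $f_{-u}$ are translates if $u\in\{-1,0,1\}$. They are not translates otherwise, because the third cumulant of $f_u$ is $-2u(1-u^2)h^3$.

*A line of cell distributions.* Choose $A\ge3$ with $(A+2)^{-1/2}\le1/2-\underline p$, and let $\beta=(A-2)/4$. For an instrument propensity $q$, put
$$w_1=\frac\beta q-A,\qquad w_0=-\frac\beta{1-q},\qquad u=w_1-w_0=\frac\beta{q(1-q)}-A.\tag{A.3}$$
Consider a cell with three types:

- Compliers have share $1/2$, with $Y_1\sim f_u$ and $Y_0\sim f_{-u}$.
- Always-takers have share $1/4$, with $Y_1\sim f_{2w_0}$.
- Never-takers have share $1/4$, with $Y_0\sim f_{2w_1}$.

To realize this cell, let $g(1,x,\cdot)$ and $g(0,x,\cdot)$ be the quantile functions of $f_u$ and $f_{-u}$. Let $\epsilon$ be uniform among compliers. For each other type, give $\epsilon$ the positive density on $(0,1)$ that produces the stated law. Assumptions 1–3 hold.

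The density of $(Y,D,Z)$ at $(D,Z)=(1,1),(0,1),(1,0),(0,0)$ is, respectively,
$$\tfrac34q\,f_{2w_1/3},\qquad\tfrac14q\,f_{2w_1},\qquad\tfrac14(1-q)f_{2w_0},\qquad\tfrac34(1-q)f_{2w_0/3}.$$
It is affine in $q$, because $qw_1$ and $(1-q)w_0$ are. So the joint density of $k\le11$ observations is a polynomial in $q$ of degree at most eleven.

*Two priors.* Let $\Pi_0$ put mass $9/13$ on $u=0$ and $2/13$ on each of $\pm1$. Let $\Pi_1$ put mass $32/65$ on each of $\pm1/2$ and $1/130$ on each of $\pm2$. Both are symmetric with $\mathbb Eu^2=\mathbb Eu^4=4/13$. Hence they agree on polynomials of degree at most five.

Reweight each prior by $(u+A)^5$. The two normalizing constants agree. Given $u$, choose with equal probabilities one of the solutions of (A.3),
$$q=\frac12\pm\Big(\frac14-\frac\beta{u+A}\Big)^{1/2}.$$
For $|u|\le2$, these are real and satisfy $|q-1/2|\le(A+2)^{-1/2}$. So Assumption 5(1) holds.

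The odd moments of $q-1/2$ vanish under both priors. For $j\le5$, the product $(u+A)^5(q-1/2)^{2j}$ is a polynomial in $u$ of degree at most five. Hence the first eleven moments of $q$ agree.

Drawing the cells independently from either prior therefore gives the same law of the data. Under the first prior, $\mathbb H_0$ holds. Under the second, $v(x)$ takes finitely many values, all positive. Let $\sigma_0^2$ be the smallest. $\blacksquare$

## Appendix B. Technical Lemmas

The first lemma spreads smallness from a set to an interval, in the manner of Bang (1953) and Nazarov, Sodin and Volberg (2004). We write $|E|$ for Lebesgue measure.

**Lemma B.1.** *Let $\varphi$ be the characteristic function of a variable $U$ with $\|U\|_n\le R_n$ for all $n$. Let $c_0=e^{-7}/80$. If $N\ge6$ and $0<T\le c_0L(N)$, then*
$$\big|\{t\in[0,T]:|\varphi(t)|\le e^{-N}\}\big|<T/10 .$$

*Proof.* We use Remez's inequality (see Borwein and Erdélyi, 1995): if $P$ is a polynomial of degree at most $m$ and $E$ is a subset of positive measure of an interval $I$, then
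$$\sup_I|P|\le(4|I|/|E|)^m\sup_E|P|.$$
It extends to complex coefficients by applying it to $\operatorname{Re}(e^{\mathrm i\vartheta}P)$ for all $\vartheta$.

Let $l_n=e^{-7}n/R_n$. We first show the following.

$(*)$ *If $0<|I|\le l_n$ and $|\varphi|\le e^{-6n}$ on a subset of $I$ of measure at least $|I|/20$, then $|\varphi|\le e^{-n}$ on $I$.*

Let $P$ be the Taylor polynomial of $\varphi$ of degree $n-1$ at a point of $I$. On $I$, we have $|\varphi-P|\le(R_nl_n)^n/n!\le e^{-6n}$. Remez's inequality then gives
$$\sup_I|\varphi|\le80^{n-1}\cdot2e^{-6n}+e^{-6n}\le e^{-n},$$
which proves $(*)$.

Now let $E$ be the set in the lemma, and suppose $|E|\ge T/10$. Choose $m\ge0$ with $6^{m+1}\le N<6^{m+2}$. Starting from $I_{m+1}=\emptyset$, we construct closed intervals $I_m,\dots,I_0$ in $[0,T]$ such that
$$|\varphi|\le e^{-6^j}\text{ on }I_j,\qquad|I_j|\ge\min\{T,\ |I_{j+1}|+l_{6^j}/2\}.$$
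Let $n=6^j$ and $l=\min(l_n,T)$. If $l=0$, take $I_j=I_{j+1}$. Otherwise, note that $|\varphi|\le e^{-6n}$ on $E\cup I_{j+1}$, and consider two cases.

- Suppose $|I_{j+1}|\le l/2$. Cover $[0,T]$ by at most $2T/l$ subintervals of length $l$. One of them meets $E$ in measure at least $l/20$. By $(*)$, it can serve as $I_j$.
- Suppose $|I_{j+1}|>l/2$. Every point within $l/2$ of $I_{j+1}$ lies in an interval of length at most $l$, at least half of which is in $I_{j+1}$. By $(*)$, the set of such points in $[0,T]$ can serve as $I_j$.

Since $\varphi(0)=1$, we have $|I_0|<T$. Group the terms of $L$ in blocks $6^j\le n<6^{j+1}$, and use (1) with $6^{m+1}-1\ge N/8$. This gives
$$T>\frac{e^{-7}}2\sum_{j=0}^m\frac{6^j}{R_{6^j}}\ge\frac{e^{-7}}{10}L(6^{m+1}-1)\ge c_0L(N),$$
a contradiction. $\blacksquare$

**Lemma B.2.** *Suppose Assumptions 1, 2 and 5 hold. Let $T\ge1$, and suppose the characteristic functions of $U_0$ and $U_1$ differ by at most $\Delta$ on $[-T,T]$. Then, with $C$ depending only on $(R_3,s,M)$,*
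$$v\le C\big(T^{-2-s}+T^{3s+7}\Delta\big).$$

*Proof.* Assume $v>0$. We first find a function $f$ with 1-Lipschitz derivative such that
$$v\le4\,\mathbb E[f(U_1)-f(U_0)].\tag{B.1}$$
This is a case of an inequality of Rio (1998), and we include the argument.

Let $O_+$ be the union of the intervals $(u_0,u_1)$ over the possible values of $(U_0,U_1)$ with $u_0<u_1$. Let $O_-$ be the union of the intervals $(u_1,u_0)$ over those with $u_1<u_0$. These open sets are disjoint, because $U_0$ and $U_1$ increase in the same index. Both are nonempty, because $U_1-U_0$ has mean zero and positive variance. Hence the complement $F$ of their union is nonempty, and it contains a point between any point of $O_+$ and any point of $O_-$.

Let $f'=\pm\operatorname{dist}(\cdot,F)$ on $O_\pm$, and $f'=0$ on $F$. Then $f'$ is 1-Lipschitz. Integrating between $U_0$ and $U_1$ gives $f(U_1)-f(U_0)\ge(U_1-U_0)^2/4$, which proves (B.1). Subtracting an affine function from $f$ does not change (B.1), so we may assume $|f(y)|\le y^2/2$.

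Fix a real even Schwartz function $\kappa$ whose Fourier transform is bounded by one, equals one near zero and vanishes outside $[-1,1]$. Thus $\int\kappa=1$ and all its higher moments vanish. Let $\kappa_T(z)=T\kappa(Tz)$ and $m_d(z)=\mathbb Ef(U_d+z)$.

The derivative $m_d^{(s+1)}$ is Lipschitz with constant at most $\max(1,M)$. This is immediate for $s=0$. For $s\ge1$, it follows by differentiating $m_d''(z)=\int f''(y)p_d(y-z)\,dy$. Taylor's theorem therefore gives
$$\Big|m_d(0)-\int m_d\,\kappa_T\Big|\le CT^{-2-s}.\tag{B.2}$$

Next, $\int(m_1-m_0)\kappa_T=\int fh$, where $h(y)=\mathbb E\kappa_T(y-U_1)-\mathbb E\kappa_T(y-U_0)$. Fourier inversion gives $\sup|h|\le T\Delta$. Moreover, $\int|y|^3|h(y)|\,dy\le C$, because $R_3<\infty$ and $T\ge1$. Splitting the integral at $|y|=H$ yields
$$\Big|\int fh\Big|\le H^3T\Delta+C/H .$$
Take $H=T^{s+2}$ and combine this with (B.1) and (B.2). $\blacksquare$

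The last lemma uses the product construction of Ingham (1934).

**Lemma B.3.** *Let $A>0$ and $R_N<\infty$. There is a smooth even density $\psi$, positive almost everywhere, such that $\hat\psi$ vanishes outside $[-4AL(N),4AL(N)]$ and*
$$\int|y|^n\psi(y)\,dy\le3(R_n/A)^n\qquad\text{for }1\le n\le N.$$

*Proof.* Let $a_j=A/R_j$, and define
$$S(y)=\prod_{j=1}^N\Big(\frac{\sin a_jy}{a_jy}\Big)^2,\qquad\psi=\frac{S^2}{\int S^2}.$$
Each function $\sin(a_jy)/(a_jy)$ is the characteristic function of the uniform law on $[-a_j,a_j]$. So $\hat\psi(t)=0$ for $|t|>4\sum a_j=4AL(N)$.

Let $b^2=\sum a_j^2/3$. The inequalities $1-z^2/3\le(\sin z/z)^2\le(1+z^2/3)^{-1}$ imply
$$(1-b^2y^2)_+\le S(y)\le(1+b^2y^2)^{-1}.$$
Hence $\int S\le\pi/b$ and $\int S^2\ge16/(15b)$, so $\int S\le3\int S^2$. Finally, for $n\le N$,
$$|y|^nS(y)\le\prod_{j\le n}a_j^{-1}\le(R_n/A)^n.$$
Multiplying by $S(y)/\int S^2$ and integrating gives the result. $\blacksquare$

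## References

Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Mathematica Scandinavica* 1.

Beyhum, J., J.-P. Florens, E. Lapenta and I. Van Keilegom (2024). Testing for homogeneous treatment effects in linear and nonparametric instrumental variable models. *Econometric Reviews*. arXiv:2208.05344.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Borwein, P. and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.

Canonne, C. L., I. Diakonikolas, D. M. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. *Proceedings of STOC*. arXiv:1711.11560.

Ding, P., A. Feller and L. Miratrix (2016). Randomization inference for treatment effect variation. *Journal of the Royal Statistical Society B* 78.

Heckman, J. J., J. Smith and N. Clements (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64.

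Hsu, Y.-C., T.-C. Huang and H. Xu (2016). Testing for unobserved heterogeneous treatment effects. Preprint. Revised version: arXiv:1803.07514.

Imbens, G. W. and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society* 9.

Jaming, P. and M. N. Kolountzakis (2003). Reconstruction of functions from their triple correlations. *New York Journal of Mathematics* 9.

Lu, X. and H. White (2014). Testing for separability in structural equations. *Journal of Econometrics* 182.

Nazarov, F., M. Sodin and A. Volberg (2004). Lower bounds for quasianalytic functions, I. *Mathematica Scandinavica* 95.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Rio, E. (1998). Distances minimales et distances idéales. *Comptes Rendus de l'Académie des Sciences, Série I* 326.

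Su, L., Y. Tu and A. Ullah (2015). Testing additive separability of error term in nonparametric structural models. *Econometric Reviews* 34.

Vandermeulen, R. A. and C. D. Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47. arXiv:1607.00071.

Yellott, J. I. and G. J. Iverson (1992). Uniqueness properties of higher-order autocorrelation functions. *Journal of the Optical Society of America A* 9.
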